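# Tight Limits on Policies to Employ Sharpness-Aware Minimization on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) evaluates two gradients on each mini-batch, whereas empirical risk minimization (ERM) evaluates one. Policies such as AE-SAM save time by computing the second gradient in only a fraction $\zeta$ of the $T$ iterations. We determine how small $\zeta\,$ can be when the goal is the solution of unnormalized SAM with radius $\rho$. We assume fresh mini-batches, gradient-only access, a warm start, and $\beta$-smooth strongly convex losses with bounded condition number and $\rho\beta$ below a constant. For quadratic losses on $\mathbb R^d$, batch size one, and gradient noise with fourth moment at most $\sigma^4$, the minimax squared error over all algorithms is

$$\Theta\left(\frac{\sigma^2}{\beta^2T}+\frac{\rho^2\sigma^2}{1+\zeta T+T/d^2}\right).$$

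Thus, for locating the shift caused by SAM, one SAM update is worth $d^2$ ERM updates. For large $d$ and $T$, a fraction of order $(\rho\beta)^2$ is necessary and sufficient to match the rate of full SAM. We also give tight high-dimensional rates that quantify two further savings: choosing the update after seeing the gradient norm (for batch size one), and enlarging the batch (for quadratic losses).

## 1 Introduction

SAM (Foret et al., 2021) often improves the generalization of deep networks, at twice the cost of ERM per iteration. A common remedy is to use the SAM update only occasionally. SS-SAM (Zhao et al., 2022) selects the SAM iterations at random, and LookSAM (Liu et al., 2022) selects them periodically. Jiang et al. (2023) proposed AE-SAM, which reads the squared norm of the current mini-batch gradient and uses SAM when this norm is large. Their AE-SAM and AE-LookSAM obtain accuracies close to that of SAM with about 50% and 20% of SAM updates.

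How far can this fraction be reduced, and how much of the reduction can come from adaptivity? The convergence theorem of Jiang et al. (2023) does not answer these questions. It concerns stationary points of the original loss, which ERM already finds, and its bound is smallest when SAM is never used. A meaningful limit has to measure how well an algorithm reproduces the effect of SAM.

In this paper, we measure the distance to the point to which SAM converges. On quadratic losses, this point minimizes the loss plus $\rho/2$ times the sharpness measure of Jiang et al. (2023). Every ERM update reveals a noisy value of that measure at no extra cost, so it is not obvious that SAM updates are needed at all. We show that these free values are useful and that, in the worst case, the rest of the gradient vector adds nothing to the rate at which the SAM shift can be found.

Under the curvature and warm-start assumptions of Section 3.3, our contributions are the following. (i) For quadratic losses with a fourth-moment noise bound and batch size one, we find the minimax error for every $d$, $T$ and $\zeta$. (ii) For general losses, batch size one and $d\ge\sqrt T$, we find the minimax errors of adaptive and non-adaptive policies. For large $T$, the fractions they need differ by a factor $\nu$ that measures the dispersion of the gradient norm. (iii) For quadratic losses in high dimension and large $T$, we show that batch size $b$ lowers the necessary fraction to $(\rho\beta)^2/b$. (iv) The lower bounds come from one construction, in which a single gradient reveals the correlation between Hessian and gradient only through a scalar.

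**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm{sym}(M)=(M+M^\top)/2$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the condition number $\kappa$.

## 2 Related Work

A problem is a distribution $\mathcal D$ over differentiable losses $\ell:\mathbb R^d\to\mathbb R$. A mini-batch $\mathcal B$ consists of $b$ independent draws from $\mathcal D$. Its average loss is $\mathcal L(\mathcal B;w)$, and the expected loss is $\mathcal L(\mathcal D;w)$. As in the algorithm and theorem of Jiang et al. (2023), the ERM and SAM directions are

$$g=\nabla\mathcal L(\mathcal B;w),\qquad h=\nabla\mathcal L(\mathcal B;w+\rho g).$$

**Convergence of SAM.** Andriushchenko & Flammarion (2022) and Oikonomou & Loizou (2025) prove convergence rates for SAM. Si & Yun (2023) and Adly & Le (2026) study the error floors caused by a constant radius. These results concern specified iterations and their accuracy for the original loss. We know of no published lower bound on the number of SAM updates that covers all algorithms.

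**Efficient Variants of SAM.** Zhao et al. (2022) observed that random switching multiplies the effective gradient-norm penalty by the switching probability. Their method G-RST adjusts the penalty separately, and our rule (R2) below is of this form. Deng et al. (2024) favor samples with large gradient norms. Momentum-SAM (Becker et al., 2024) perturbs along the momentum and uses one gradient per batch.

**Oracle Complexity.** Arjevani et al. (2023) study stochastic optimization with one or several gradient queries per sample, with the expected loss as the objective. In our main construction the expected loss is known in advance, and only the effect of SAM is unknown. Shamir (2013) proved a $d^2/T$ rate for minimizing quadratics from noisy function values. That bound does not apply here, because an ERM update returns a whole vector.

Our upper bounds use standard tools: inverse-probability weights (Horvitz & Thompson, 1952), the allocation principle of Neyman (1934), one-point gradient estimates (Flaxman et al., 2005), and $1/t$ step sizes (Nemirovski et al., 2009). The lower bounds use the van Trees inequality (Gill & Levit, 1995). They also draw on the fact that the Hessian–gradient covariances of a Gaussian field are the Christoffel symbols of the metric it induces (Adler & Taylor, 2007).

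## 3 Method

We first define the accuracy measure (Section 3.1) and the class of algorithms (Section 3.2). We then state the rates (Section 3.3) and describe the hard instance (Section 3.4).

### 3.1 Accuracy Measure

The mean SAM direction is

$$G(w)=\mathbb E_{\mathcal B}\,\nabla\mathcal L\big(\mathcal B;w+\rho\nabla\mathcal L(\mathcal B;w)\big).$$

Under Assumption 3.1 below, $G$ has a unique zero $w_\rho$, which we call the *SAM solution*. The error of an output $\hat w$ is $\mathbb E\|\hat w-w_\rho\|^2$.

For quadratic losses, $h=g+\rho H_{\mathcal B}g$, where $H_{\mathcal B}$ is the batch Hessian. Hence $G=\nabla\Phi$ with

$$\Phi(w)=\mathcal L(\mathcal D;w)+\frac\rho2\,\mathbb E_{\mathcal B}\|\nabla\mathcal L(\mathcal B;w)\|^2 .$$

The penalty is the sharpness measure used by AE-SAM. Under Assumption 3.1, $\Phi(w)-\min\Phi\asymp\beta\|w-w_\rho\|^2$, so our rates for quadratic losses also describe the minimization of $\Phi$.

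### 3.2 Policies to Employ SAM

A *$(T,\zeta)$-algorithm* runs for $T$ iterations and then outputs a point. At iteration $t$, it proceeds as follows.

1. It chooses a point and receives the gradient there of a fresh mini-batch $\mathcal B_t$.
2. It chooses $\xi_t\in\{0,1\}$.
3. If $\xi_t=1$, it chooses a second point and receives the gradient there of the same mini-batch.

Every choice may be any measurable function of earlier observations and a random seed. The budget is $\mathbb E\sum_t\xi_t\le\zeta T$ on every problem in the class considered. We call iterations with $\xi_t=1$ SAM updates, although their second point is unrestricted.

The algorithm is *non-adaptive* if $\xi_t$ is chosen before the first gradient of $\mathcal B_t$ is seen. It may still depend on all earlier iterations. SS-SAM and LookSAM are non-adaptive, while AE-SAM and AE-LookSAM are adaptive.

Algorithm 1 attains all our rates. The radius $R$ is defined in Assumption 3.2.

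> **Algorithm 1.** Start from $w_0=0$. Set $w_{t+1}=\Pi(w_t-\eta_t\hat G_t)$, where $\eta_t=2\kappa/(\beta(t+2))$ and $\Pi$ projects onto $\{\|w\|\le2R\}$. Return the last iterate. The direction $\hat G_t$ follows one of five rules, with $g,h$ computed at $w=w_t$.
>
> **(R1) ERM.** $\hat G=g$.
>
> **(R2) Random switching.** $\hat G=g+\frac\xi q(h-g)$, with $\xi\sim\mathrm{Bernoulli}(q)$ and $q=\zeta$.
>
> **(R3) Norm-based switching.** As in (R2), with $q=\min\{1,\zeta\|g\|/(4\beta R)\}$. If $g=0$, set $\hat G=0$.
>
> **(R4) No second gradient.** Draw $u$ uniformly from the unit sphere and compute only $\tilde g=\nabla\mathcal L(\mathcal B;w+Ru)$. Set $\hat G=\tilde g+\frac{\rho d}{2R}\|\tilde g\|^2u$.
>
> **(R5) Paired batches.** Use two iterations, with batches $\mathcal B,\mathcal B'$ and a common $\xi\sim\mathrm{Bernoulli}(\zeta)$. Compute $g$ on $\mathcal B$, and $k=\nabla\mathcal L(\mathcal B';w+\rho g)$. If $\xi=1$, also compute $h$ and $g'=\nabla\mathcal L(\mathcal B';w)$. Set $\hat G=k+\frac\xi\zeta(h-g-k+g')$.

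### 3.3 Convergence Analysis

**Assumption 3.1** (Curvature). Every loss $\ell$ is $\beta$-smooth and $(\beta/\kappa)$-strongly convex, where $\kappa\ge2$. The radius satisfies $0<\rho\beta\le1/(2\kappa)$.

**Assumption 3.2** (Noise and warm start). For a parameter $\nu\ge1$, the minimizer $w^*$ of $\mathcal L(\mathcal D;\cdot)$ satisfies

$$\mathbb E\|\nabla\ell(w^*)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla\ell(w^*)\|\le\frac{\sigma}{\sqrt\nu},\qquad \|w^*\|\le R:=\frac{\sigma}{\beta\sqrt{\nu b}}.$$

For $\nu=1$, the second condition follows from the first. A large $\nu$ describes noise whose variance comes from rare large gradients. The warm start removes the initial transient from the upper bounds, and it only strengthens the lower bounds.

For a class of problems, let $\mathcal R$ be the infimum over $(T,\zeta)$-algorithms of the worst-case error. Let $\mathcal R^{\rm na}$ be the same infimum over non-adaptive algorithms. Algorithms know the parameters of the class. Throughout, $T\ge2$ and $\zeta\in[0,1]$.

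**Theorem 3.3.** *Let $b=\nu=1$ and $d\ge1$. For the class of quadratic problems satisfying Assumptions 3.1 and 3.2 and $\mathbb E\|\nabla\ell(w^*)\|^4\le\sigma^4$,*

$$\mathcal R\asymp\mathcal R^{\rm na}\asymp\frac{\sigma^2}{\beta^2T}+\frac{\rho^2\sigma^2}{1+\zeta T+T/d^2}.$$

The first term is the cost of finding the ERM solution. The second is the cost of finding the shift from $w^*$ to $w_\rho$. In this class, adaptivity gains at most a constant factor. The next theorem shows when it gains more.

**Theorem 3.4.** *Let $b=1$, $1\le\nu\le T$ and $d\ge\sqrt T$. For the class of all problems satisfying Assumptions 3.1 and 3.2, and also for its quadratic subclass,*

$$\mathcal R\asymp\frac{\sigma^2}{\beta^2T}+\frac{\rho^2\sigma^2}{\nu+\nu\zeta T},\qquad \mathcal R^{\rm na}\asymp\frac{\sigma^2}{\beta^2T}+\frac{\rho^2\sigma^2}{\nu+\zeta T}.$$

**Theorem 3.5.** *Let $\nu=1$, $b\ge1$ and $d\ge\max\{T,10\ln b\}$. For the class of quadratic problems satisfying Assumptions 3.1 and 3.2,*

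$$\mathcal R\asymp\mathcal R^{\rm na}\asymp\frac{\sigma^2}{\beta^2bT}+\frac{\rho^2\sigma^2}{b^2(1+\zeta T)}.$$

The proofs are in Appendix A. The lower bounds have universal constants and use only quadratic losses with condition number at most 2. The upper bounds hold in every dimension.

### 3.4 The Hard Instance

Up to scaling, the gradient noise at $w$ is $z+Yw$, where the vector $z$ and the symmetric matrix $Y$ are jointly Gaussian. Their marginal laws are fixed. An unknown vector $v$ enters only through

$$\mathbb E[Y_{ij}z_k]=\tfrac12\big(v_i\delta_{jk}+v_j\delta_{ik}-v_k\delta_{ij}\big).\tag{1}$$

These are the Christoffel symbols of a conformally flat metric. They give $\mathbb E[Yz]=\frac d2v$, so the SAM solution is proportional to $v$.

A single gradient sees only the symmetric part of the correlation between $Yw$ and $z$. In that part, the first and third terms of (1) cancel, and $\langle v,w\rangle I$ remains. Thus $v$ affects one gradient essentially through its scale. Multiplying the noise by a hidden random factor reduces the Fisher information of an ERM update to $O(1)$. A SAM update has information $O(d^2)$, even if it reveals the entire loss.

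## 4 Comparison of Policies

Fix a sufficiently large constant factor. Table 1 gives the order of the smallest $\zeta$ whose minimax error is within that factor of the error at $\zeta=1$. Each entry follows by comparing the two terms in the corresponding theorem.

**Table 1:** Necessary and sufficient fraction of SAM updates, under the hypotheses of each theorem. Here $\gg$ means larger by a sufficiently large constant factor.

| Theorem | Policy | Regime | Fraction |
|---|---|---|---|
| 3.3 | either | $d\le1/(\rho\beta)$ | $0$ |
| 3.3 | either | $\min\{T,d^2\}\gg(\rho\beta)^{-2}$ | $(\rho\beta)^2$ |
| 3.4 | non-adaptive | $T\gg\nu(\rho\beta)^{-2}$ | $(\rho\beta)^2$ |
| 3.4 | adaptive | $T\gg\nu(\rho\beta)^{-2}$ | $(\rho\beta)^2/\nu$ |
| 3.5 | either | $T\gg b(\rho\beta)^{-2}$ | $(\rho\beta)^2/b$ |

**Effect of the radius.** Jiang et al. (2023) analyze $\rho=T^{-1/4}$. With this radius, fixed $\beta$ and $d\gg T^{1/4}$, the class of Theorem 3.3 needs $\Theta(\sqrt T)$ SAM updates. A constant fraction is therefore far more than necessary, but the second gradient cannot be dropped.

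**Effect of adaptivity.** Theorem 3.4 supports the choice of statistic in AE-SAM. Rule (R3) switches on the gradient norm alone, and no other use of the gradient improves its rate.

A large gain requires widely dispersed norms. For $Q=\|\nabla\ell(w^*)\|^2$, Hölder's inequality gives

$$\frac{\mathbb EQ}{(\mathbb E\sqrt Q)^2}\le1+\frac{\mathrm{Var}(Q)}{(\mathbb EQ)^2}.$$

So if $\mathbb EQ=\sigma^2$, Assumption 3.2 forces the standard deviation of $Q$ to be at least $\sqrt{\nu-1}$ times its mean. The approximately normal squared norms reported by Jiang et al. (2023) suggest that this ratio is small for their mini-batches.

## 5 Conclusion

We determined, up to factors depending on the condition number, how many SAM updates are needed to reach the SAM solution in three classes of strongly convex problems. The answer depends on the radius, the dimension, the dispersion of the gradient norm and the batch size.

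The results concern unnormalized SAM with fresh mini-batches and gradient-only access. They do not cover revisiting samples across epochs, and they make no claim about the test accuracy of deep networks. The exact dependence on small $d$ in Theorems 3.4 and 3.5 remains open.

## A Proofs

Replacing $\ell(w)$ by $(\beta/\sigma^2)\,\ell(\sigma w/\beta)$ and $\rho$ by $\rho\beta$, we may assume $\beta=\sigma=1$. Squared errors in the original units are larger by the factor $\sigma^2/\beta^2$. In every theorem, $b=1$ or $\nu=1$, and $\rho\le1/4$.

### A.1 Upper Bounds in Theorems 3.3–3.5

Let $W=\{\|w\|\le2R\}$ and $\lambda=1/(2\kappa)$.

**Lemma A.1.** *The field $G$ is $\lambda$-strongly monotone and has a unique zero $w_\rho$. Moreover,*

$$\|w_\rho-w^*\|\le2\kappa\|G(w^*)\|\le2\kappa\rho R\le R.$$

*For $w\in W$, we have $\mathbb E\|g\|\le4R$ and $\mathbb E\|g\|^2\le16/b$.*

*Proof.* Fix a batch and two points. Let $\Delta w,\Delta g,\Delta h$ be the differences of the points and of their ERM and SAM directions. Put $\Delta u=\Delta w+\rho\Delta g$. Convexity gives $\|\Delta u\|\ge\|\Delta w\|$, and so

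$$\langle\Delta h,\Delta w\rangle=\langle\Delta h,\Delta u\rangle-\rho\langle\Delta h,\Delta g\rangle\ge\kappa^{-1}\|\Delta u\|^2-\rho\|\Delta u\|\|\Delta w\|\ge\lambda\|\Delta w\|^2.$$

Thus $G$ is strongly monotone. It is also Lipschitz, so it has a unique zero, and $\|w_\rho-w^*\|\le\|G(w^*)\|/\lambda$.

At $w^*$ we have $\mathbb Eg=0$, $\mathbb E\|g\|^2\le1/b$ and $\mathbb E\|g\|\le R$. Since $\|h-g\|\le\rho\|g\|$, this gives $\|G(w^*)\|\le\rho R$. The bounds on $W$ follow from smoothness and $\|w-w^*\|\le3R$. ∎

**Lemma A.2.** *Suppose that, given the past, $\hat G_t$ has mean $F(w_t)$ and second moment at most $V$. If $F$ is $\lambda$-strongly monotone with a zero $\bar w\in W$, then $\mathbb E\|w_n-\bar w\|^2\le4\kappa^2V/(n+1)$ for $n\ge1$.*

*Proof.* Let $a_t=\mathbb E\|w_t-\bar w\|^2$. Projection is non-expansive, so

$$a_{t+1}\le\frac t{t+2}a_t+\frac{V}{\lambda^2(t+2)^2}.$$

Multiply by $(t+1)(t+2)$ and sum over $t<n$. ∎

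We apply Lemma A.2 to each rule. Rules (R2), (R3) and (R5) are used only when $\zeta>0$.

**Rule (R1).** Here $F=\nabla\mathcal L(\mathcal D;\cdot)$ and $V=16/b$. By Lemma A.1, the error is $\lesssim1/(bT)+\|G(w^*)\|^2$. For $b=1$, this is $\lesssim1/T+\rho^2/\nu$. For quadratic losses with sample Hessian $H_\ell$, independence gives $G(w^*)=(\rho/b)\,\mathbb E[H_\ell\nabla\ell(w^*)]$. The error is then $\lesssim1/(bT)+\rho^2/b^2$.

**Rules (R2) and (R3), for $b=1$.** Both have mean $G(w)$ and satisfy

$$\mathbb E\|\hat G\|^2\le2\mathbb E\|g\|^2+2\rho^2\,\mathbb E[\|g\|^2/q].$$

For (R2), the error is therefore $\lesssim1/T+\rho^2/(\zeta T)$. For (R3), Lemma A.1 gives $\mathbb Eq\le\zeta$, so the budget holds. Also $\|g\|^2/q\le\|g\|^2+4R\|g\|/\zeta$, so the error is $\lesssim1/T+\rho^2/(\nu\zeta T)$.

**Rule (R4), in the class of Theorem 3.3.** Here $R=1$ and $\tilde g=g+H_\ell u$. Odd moments of $u$ vanish and $\mathbb Euu^\top=I/d$. Hence $\mathbb E_u[\|\tilde g\|^2u]=2H_\ell g/d$, and $\mathbb E\hat G=G(w)$. Since $\|\tilde g\|\le\|\nabla\ell(w^*)\|+4$, the fourth-moment bound gives $V\le C(1+\rho^2d^2)$. The error is $\lesssim1/T+\rho^2d^2/T$.

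**Rule (R5), in the class of Theorem 3.5.** For quadratic losses,

$$\hat G=g'+\rho H_{\mathcal B'}g+\frac\xi\zeta\,\rho\,(H_{\mathcal B}-H_{\mathcal B'})g,$$

which has mean $G(w)$. Write $H_{\mathcal B}-\mathbb EH_\ell=b^{-1}\sum_iA_i$ and $g=\mathbb Eg+b^{-1}\sum_in_i$. The pairs $(A_i,n_i)$ are independent and centered, with $\|A_i\|\le1$ and $\mathbb E\|n_i\|^2\le16$.

We have $\mathbb E\|\sum_iA_in_i\|^2\le16b^2$. For $i\ne j$ and $k\ne l$, the expectation $\mathbb E\langle A_in_j,A_kn_l\rangle$ vanishes unless $\{i,j\}=\{k,l\}$. Hence $\mathbb E\|\sum_{i\ne j}A_in_j\|^2\le32b^2$. By independence,

$$\mathbb E\Big\|b^{-1}\sum_iA_i\,\mathbb Eg\Big\|^2\le\frac{16}{b^2},\qquad\mathbb E\|(H_{\mathcal B'}-\mathbb EH_\ell)g\|^2\le\frac{16}{b^2}.$$

Together these give $\mathbb E\|(H_{\mathcal B}-H_{\mathcal B'})g\|^2\le C/b^2$, so $V\le C(1/b+\rho^2/(\zeta b^2))$. With $\lfloor T/2\rfloor$ steps the budget holds, and the error is $\lesssim1/(bT)+\rho^2/(b^2\zeta T)$.

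It remains to choose the best applicable rule.

- Theorem 3.3 uses (R1), (R2) or (R4).
- Theorem 3.4 uses (R1) or (R3) for $\mathcal R$, and (R1) or (R2) for $\mathcal R^{\rm na}$.
- Theorem 3.5 uses (R1) or (R5).

All rules except (R3) are non-adaptive. This proves the upper bounds. ∎

### A.2 Construction of the Hard Instances

We use a standard fact about Fisher information. If a family of laws is differentiable in quadratic mean with score $S$, then a statistic $O$ has score $\mathbb E[S\mid O]$. We write

$$\mathcal I(O)=\mathbb E\|\mathbb E[S\mid O]\|^2$$

for the trace of its Fisher information. By Jensen's inequality, taking a function of $O$ cannot increase $\mathcal I$.

Consider triples $Z=(X,s,z)$, where $X$ is a symmetric $d\times d$ matrix, $s\in\mathbb R$ and $z\in\mathbb R^d$. Matrices carry the Frobenius inner product. For $\|v\|\le1/3$, define the linear map

$$C_vy=\big(\mathrm{sym}(vy^\top),\,-\tfrac12\langle v,y\rangle\big).$$

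Since $\|C_vy\|^2\le\frac54\|v\|^2\|y\|^2$, we have $\|C_v\|\le1/2$. Let $Z$ be centered Gaussian with covariance

$$\Sigma_v=\begin{pmatrix}I&C_v\\C_v^\top&I\end{pmatrix},$$

where the blocks correspond to $(X,s)$ and $z$. The spectrum of $\Sigma_v$ lies in $[1/2,3/2]$. Each of $(X,s)$ and $z$ is standard Gaussian for every $v$. Put $Y=X+sI$, and let $S(Z)\in\mathbb R^d$ be the score with respect to $v$.

Let $N(Z)=\|X\|+|s|+\|z\|$. There is a universal $K\ge1$ such that every centered Gaussian triple with covariance at most $2I$ satisfies

$$\mathbb P\big(N(Z)>K\sqrt{d+t}\big)\le e^{-d-t}\qquad(t\ge0).\tag{2}$$

To see this, take a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\|X\|\le2\max_x|x^\top Xx|$ and $\|z\|\le2\max_x|\langle z,x\rangle|$ over the net. Each of these Gaussian variables has variance at most 2, as does $s$, and a union bound gives (2). In particular, $\mathbb EN(Z)^p\le Cd^{p/2}$ for $p\le8$.

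**Lemma A.3.** *For every $x\in\mathbb R^d$,*

$$z+Yx\sim\mathcal N\big(0,\;aI+\tfrac32xx^\top\big),\qquad a=1+\langle v,x\rangle+\tfrac12\|x\|^2.\tag{3}$$

*Moreover, $\mathbb E\|S(Z)\|^4\le Cd^4$, and every event $\mathcal E$ satisfies*

$$\mathbb E\big[\|S(Z)\|^2\mathbb I_{\mathcal E}\big]\le C\big(d^2\,\mathbb P(\mathcal E)+1\big).\tag{4}$$

*Proof.* The definition of $C_v$ gives (1), that is,

$$\mathbb E[(Yx)z^\top]=\tfrac12\big(vx^\top+\langle v,x\rangle I-xv^\top\big).$$

Adding the transpose leaves $\langle v,x\rangle I$. Also $\mathrm{Cov}(Xx)=\frac12(\|x\|^2I+xx^\top)$ and $\mathrm{Cov}(sx)=xx^\top$, with $X$ and $s$ independent. This proves (3).

Let $Z'=(X',s',z')=\Sigma_v^{-1}Z$, whose covariance is at most $2I$. Differentiating the Gaussian density gives

$$S(Z)=(X'-\tfrac12s'I)z'-\mathbb E\big[(X'-\tfrac12s'I)z'\big].$$

Hence $\|S(Z)\|\le N(Z')^2+Cd$, which gives the fourth-moment bound. By (2), there is a universal $C_1$ with $\mathbb P(\|S(Z)\|>C_1d)\le e^{-d}$. Splitting on this event and using Cauchy–Schwarz, the left side of (4) is at most $C_1^2d^2\,\mathbb P(\mathcal E)+Cd^2e^{-d/2}$. ∎

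We next truncate the Hessian. Let $\chi=\mathbb I\{\|Y\|\le K_1\sqrt d\}$, with a universal $K_1\ge K$ chosen below. By (2), $\mathbb P(\chi=0)\le e^{-d}$.

Since $\mathbb E[z\mid X,s]=(X-\frac12sI)v$, and the law of $(X,s)$ is invariant under orthogonal conjugation,

$$\mathbb E[\chi Yz]=\mathbb E\big[\chi Y(X-\tfrac12sI)\big]v=\tau v\tag{5}$$

for a scalar $\tau$ that does not depend on $v$. Without $\chi$, this scalar would be $(d+1)/2-1/2=d/2$. Therefore

$$|\tau-d/2|\le\mathbb E[(1-\chi)N(Z)^2]\le Cd\,\mathbb P(\chi=0)^{1/2}.$$

By (2), we can choose $K_1$ large enough that $\tau\ge d/4$ for all $d$.

Set $\gamma=1/(4K_1)$. The problem $\mathcal D_v$ is the law of

$$\ell(w)=\frac38\|w\|^2+\frac{\gamma r}{\sqrt d}\Big(\sqrt\nu\,\langle z,w\rangle+\frac\chi2\,w^\top Yw\Big),\tag{6}$$

where $r\in[0,1]$ is independent of $Z$. We use two families.

- **Family I** ($b=1$, any $\nu$). Let $r=Je^{-U}$. Here $J\sim\mathrm{Bernoulli}(1/\nu)$, and $U$ is independent of $J$ with density $\frac2\pi\sin^2u$ on $[0,\pi]$. Put $D=1$.
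- **Family II** ($\nu=1$, $d\ge10\ln b$). Let $r=J=1$. Put $D=d$.

**Lemma A.4.** *Each $\mathcal D_v$ satisfies Assumptions 3.1 and 3.2, and it satisfies the fourth-moment bound when $\nu=1$. Its SAM solution is $w_\rho=-\theta v$, where $\theta\ge c\rho/(b\sqrt\nu)$ does not depend on $v$.*

*Proof.* The Hessian is $\frac34I+A$, where $A=\gamma r\chi Y/\sqrt d$ and $\|A\|\le1/4$. By symmetry $\mathbb EA=0$, so $\mathcal L(\mathcal D_v;w)=\frac38\|w\|^2$ and $w^*=0$.

The gradient at zero is $n=\gamma r\sqrt{\nu/d}\,z$. Since $r\le J$, we have $\mathbb E\|n\|^2\le\gamma^2$ and $\mathbb E\|n\|\le\gamma/\sqrt\nu$. For $\nu=1$, also $\mathbb E\|n\|^4\le3\gamma^4\le1$.

Orthogonal invariance gives $\mathbb EA^2=a_0I$, where $a_0\le1/16$ does not depend on $v$. By independence within the batch and (5),

$$G(w)=\Big(\frac34+\frac{9\rho}{16}+\frac{\rho a_0}b\Big)w+\frac{\rho\gamma^2\sqrt\nu\;\mathbb E[r^2]\,\tau}{bd}\,v.$$

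The coefficient of $w$ lies in $[3/4,1]$. The claim follows from $\mathbb Er^2\ge e^{-2\pi}/\nu$ and $\tau\ge d/4$. ∎

### A.3 Information in One Iteration

The first lemma lets us ignore the truncation.

**Lemma A.5.** *Suppose two statistics $O$ and $O^\circ$ agree on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\varepsilon$. Then*

$$\mathcal I(O)\le4\,\mathcal I(O^\circ)+7\big(\varepsilon\,\mathbb E\|S\|^4\big)^{1/2}.$$

*Proof.* Consider the statistic that reports whether $\mathcal E$ occurred, reports $O^\circ$ on $\mathcal E$, and reports all the data on $\mathcal E^c$. It determines $O$. With $q=\mathbb P(\mathcal E\mid O^\circ)$ and the convention $0/0=0$, it follows that

$$\mathcal I(O)\le\mathbb E\big[\|S\|^2\mathbb I_{\mathcal E^c}\big]+\mathbb E\,\frac{\|\mathbb E[S\,\mathbb I_{\mathcal E}\mid O^\circ]\|^2}{q}.$$

Where $q\ge1/2$, the fraction is at most $4\|\mathbb E[S\mid O^\circ]\|^2+4\,\mathbb E[\|S\|^2\mathbb I_{\mathcal E^c}\mid O^\circ]$. Where $q<1/2$, it is at most $\mathbb E[\|S\|^2\mid O^\circ]$ by Cauchy–Schwarz.

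Markov's inequality gives $\mathbb P(q<1/2)\le2\varepsilon$. Applying Cauchy–Schwarz to the terms involving $\|S\|^2$ gives the result, since $5+\sqrt2<7$. ∎

Fix the seed and the observations of earlier iterations. This fixes the first query $w$ of the current iteration. It also fixes $\xi$ and the second query as functions of the first gradient. Let $O$ consist of the first gradient, $\xi$, and the second gradient if there is one.

**Lemma A.6.** *With $p=\mathbb P(\xi=1)$, we have $\mathcal I(O)\le C(D+d^2p)$. If $\xi$ does not depend on the first gradient, then $\mathcal I(O)\le C(D+d^2p/\nu)$.*

*Proof.* The underlying data are $(r_i,Z_i)_{i\le b}$, with score $S_{\mathcal B}=\sum_iS(Z_i)$. Let $g^\circ,\xi^\circ,O^\circ$ be the first gradient, the decision and the observation obtained when every $\chi$ in (6) is replaced by 1.

**Claim 1:** $\mathcal I(g^\circ)\le2D$.

Put $x=w/\sqrt\nu$ and $\alpha=\ln a$, with $a$ as in (3). The law of $g^\circ$ depends on $v$ only through $\alpha$. Since $a\ge(\sqrt2-\frac13)\|x\|\ge\|x\|$, we have $\|\nabla_v\alpha\|=\|x\|/a\le1$. It therefore suffices to bound the Fisher information about $\alpha$.

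In Family II, $g^\circ$ is Gaussian with a fixed mean. Its covariance is a fixed multiple of $e^\alpha I+\frac32xx^\top$. The eigenvectors are fixed, and the logarithm of each eigenvalue has $\alpha$-derivative in $[0,1]$. The information is thus at most $d/2$.

In Family I, $g^\circ$ is constant when $J=0$. When $J=1$, (3) shows that $g^\circ-\frac34w$ is distributed as a fixed multiple of $e^{\alpha/2-U}\tilde z$. Here $\tilde z\sim\mathcal N(0,I+\frac32e^{-\alpha}xx^\top)$ is independent of $U$.

The location family of $U$ is differentiable in quadratic mean, with information $\frac2\pi\int_0^\pi4\cos^2u\,du=4$. So $\alpha/2-U$ has information 1 about $\alpha$. Only one eigenvalue of the covariance of $\tilde z$ varies, and its logarithm has $\alpha$-derivative in $[-1,0]$. So $\tilde z$ has information at most $1/2$. The law of $J$ does not depend on $\alpha$, and hence $g^\circ$ has information at most $3/2$.

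**Claim 2:** $\mathcal I(O^\circ)\le C(D+d^2p^\circ)$, where $p^\circ=\mathbb P(\xi^\circ=1,J=1)$.

On $\{\xi^\circ=0\}$, the score of $O^\circ$ equals that of $g^\circ$, so this event contributes at most $2D$.

For $\{\xi^\circ=1\}$, note that $O^\circ$ is a function of the untruncated batch loss. In Family I, this loss is determined by $(r,JZ)$, whose score is $S^\circ=JS(Z)$. In Family II, it is determined by $\bar Z=b^{-1/2}\sum_iZ_i\sim\mathcal N(0,\Sigma_v)$, whose score is $S^\circ=S(\bar Z)$.

Since $\xi^\circ$ is a function of $O^\circ$, Jensen's inequality bounds the contribution of $\{\xi^\circ=1\}$ by $\mathbb E[\xi^\circ\|S^\circ\|^2]$. Now apply (4).

To finish, note that $O=O^\circ$ outside an event of probability at most $be^{-d}$. Also $\mathbb E\|S_{\mathcal B}\|^4\le Cb^4d^4$, and $b\le e^{d/10}$ in both families. Lemma A.5 gives

$$\mathcal I(O)\le4\,\mathcal I(O^\circ)+Cd^2e^{-d/4}\le C(D+d^2p^\circ).$$

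In general, $p^\circ\le p+be^{-d}$ and $d^2be^{-d}\le C$. If $\xi$ does not depend on the first gradient, then $p^\circ=p/\nu$. ∎

### A.4 Lower Bounds in Theorems 3.3–3.5

**Lemma A.7.** *In either family, every $(T,\zeta)$-algorithm satisfies*

$$\sup_{\|v\|\le1/3}\mathbb E\|\hat w-w_\rho\|^2\ge\frac{c\rho^2}{\nu b^2\,(1+m+DT/d^2)}$$

*with $m=\zeta T$. For non-adaptive algorithms, the bound holds with $m=\zeta T/\nu$.*

*Proof.* Let $\mathcal F_t$ be generated by the seed and the observations $O_0,\dots,O_t$. The score of all the underlying data is $S_{\rm all}=\sum_tS_{\mathcal B_t}$.

Given $\mathcal F_t$, later observations are independent of the data in batch $t$. The score of the transcript is therefore

$$\bar S=\mathbb E[S_{\rm all}\mid\mathcal F_{T-1}]=\sum_t\mathbb E[S_{\mathcal B_t}\mid\mathcal F_t].$$

Each batch is fresh, so the summands are martingale differences. Lemma A.6 and the budget give, for every $v$,

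$$\mathbb E\|\bar S\|^2\le C(DT+d^2m).\tag{7}$$

We now use the van Trees argument. Let $L=1/(3\sqrt d)$. Draw the coordinates of $v$ independently with density $L^{-1}\cos^2(\pi x/(2L))$ on $[-L,L]$, and call the product density $\varpi$. Then $\|v\|\le1/3$ and

$$\mathbb E\|\nabla\ln\varpi(v)\|^2=d\pi^2/L^2=9\pi^2d^2.$$

Let $\hat v$ be the projection of $-\hat w/\theta$ onto the cube $[-L,L]^d$. It is bounded, and $\varpi$ vanishes on the boundary of the cube. Integration by parts in $v$ gives

$$\mathbb E\big\langle\hat v-v,\;S_{\rm all}+\nabla\ln\varpi(v)\big\rangle=d.$$

Conditioning on $v$ and the transcript replaces $S_{\rm all}$ by $\bar S$. Since $\mathbb E[\bar S\mid v]=0$, Cauchy–Schwarz and (7) yield

$$\mathbb E\|\hat v-v\|^2\ge\frac{d^2}{C(DT+d^2m)+9\pi^2d^2}.$$

Finally, $\|\hat w-w_\rho\|\ge\theta\|\hat v-v\|$, and Lemma A.4 bounds $\theta$ from below. ∎

**Lemma A.8.** *In each class of Theorems 3.3–3.5, every algorithm has worst-case error at least $c/(bT)$.*

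*Proof.* We use the standard two-point argument. In each class, $\nu\le T$. Let

$$p_0=\frac1{2\nu},\qquad p_1=p_0\Big(1+\frac12\sqrt{\frac{\nu}{bT}}\Big).$$

For $p\in\{p_0,p_1\}$ and a fixed unit vector $e_1$, take

$$\ell(w)=\tfrac12\|w\|^2-\tfrac{\sqrt\nu}2(J-p_0)\langle e_1,w\rangle,\qquad J\sim\mathrm{Bernoulli}(p).$$

The Hessian is constant, so $w_\rho=w^*$. This point is $0$ for $p_0$ and $e_1/(8\sqrt{bT})$ for $p_1$, and its norm is at most $R$.

The gradient at $w^*$ is $-\frac{\sqrt\nu}2(J-p)e_1$. Since $p\le1/\nu$, its norm has second moment at most 1 and first moment at most $1/\sqrt\nu$. For $\nu=1$, the norm is at most 1. Both problems therefore belong to the class.

The Kullback–Leibler divergence between the two laws of all $bT$ samples is at most

$$bT\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac14.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Every test between them thus has average error probability at least $1/4$. Applying this to the test that picks the solution nearer to $\hat w$ proves the lemma. ∎

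Lemma A.8 gives the first term of each rate. Lemma A.7 gives the second term as follows.

- For Theorem 3.3, use Family I with $\nu=1$. The bound is $c\rho^2/(1+\zeta T+T/d^2)$.
- For Theorem 3.4, use Family I and $T/d^2\le1$. The bound is $c\rho^2/(\nu+\nu\zeta T)$ for all algorithms, and $c\rho^2/(\nu+\zeta T)$ for non-adaptive ones.
- For Theorem 3.5, use Family II and $DT/d^2=T/d\le1$. The bound is $c\rho^2/(b^2(1+\zeta T))$.

The larger of two terms is at least half their sum. Together with Appendix A.1 and $\mathcal R\le\mathcal R^{\rm na}$, this proves Theorems 3.3–3.5. ∎
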